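# THE PRICE OF PERIODISATION FOR ITERATED CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated control variates can be run with the Fourier basis once the integrand has been periodised by a change of variables. We ask how good the best change of variables is. It may be any absolutely continuous map of $[0,1]$ into itself which fixes the endpoints and has a square integrable derivative. It may depend on the degree $q$, but must serve for a whole class of integrands. For the class of monomials $x^j/j!$, we prove that the least worst-case $L^2$ error is $\exp(-(\pi^2/2+o(1))\,q/\ln q)$. This is the rate which double exponential transformations already reach with algebraic and logarithmic endpoint singularities. We deduce the exact asymptotic number of sample values needed by the periodised algorithm on these classes. We also prove the same rate for Sinc approximation, with the infimum taken over all continuous transformations.

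**Keywords:** Monte Carlo integration, Iterated control variates, Periodisation, Double exponential transformation, Lower bounds.

## Introduction

The algorithm of Maire [7] computes an orthonormal expansion by Monte Carlo, each approximation serving as a control variate for the next one. Its final variance is governed by the $L^2$ truncation error. To use the Fourier basis, one first replaces the integrand $f$ by $f(P)P'$, where $P$ is flat at both ends of $[0,1]$. In the experiments of [7], the functions $\exp(x)$, $\ln x$ and $1/\sqrt x$ are then integrated with comparable accuracy, whereas polynomial bases do far better on $\exp(x)$. The loss is attributed there to constants created by the periodisation. We ask whether a better $P$ could remove it.

Many changes of variables are known, among them those of Iri-Moriguti-Takasawa [5] and Sidi [10], and the double exponential transformation of Takahasi-Mori [15]. The closest optimality results are those of Sugihara [13, 14]. He proves that the trapezoidal rule and Sinc approximation are nearly optimal in weighted Hardy spaces of a strip, and that the weights cannot decay faster than double exponentially. Goda-Kazashi-Tanaka [4] sharpen his quadrature bounds. Slevinsky-Olver [11] optimise the transformation within this framework and reach the exponent $\pi^2q/(2\ln q)$ with $2q+1$ Sinc terms.

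The lower bounds in these works concern a whole Hardy space. They do not limit the error on a given family of regular integrands. Nor do they cover transformations which are not analytic, or which vary with $q$ as in Adcock-Richardson [2] and Adcock-Martín-Vaquero-Richardson [1]. The impossibility theorem of Platte-Trefethen-Kuijlaars [8] does not apply either, since $P$ may cluster points at will.

In the first part, we study a function whose powers are all exponentially close to band-limited functions. We use a Hankel determinant to bound the speed at which such a function can rise from very small values.

In the second part, we deduce that no periodisation beats $\exp(-(\pi^2/2+o(1))q/\ln q)$ in the worst case over the monomials $x^j/j!$. This lower bound is our main result. It cannot come from a width or information argument, because polynomials of degree $q$ approximate this class within $1/q!$. The matching upper bound is an adaptation of [11, 14]. We then give the consequences for iterated control variates and for Sinc approximation.

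## 1. A global study of band-limited powers

### 1.1. Power systems.

Let $\mathcal B_n$ be the space of entire functions of exponential type at most $n$ which are bounded on $\mathbb R$, and let $\|\cdot\|_\infty$ be the supremum on $\mathbb R$. For $a\in\mathcal B_n$ we have (Boas [3])
$$|a(x+iy)|\le e^{n|y|}\|a\|_\infty,\qquad \|a'\|_\infty\le n\|a\|_\infty. \tag{1}$$
This extends to vector-valued functions by duality. The letters $c,C$ denote positive constants which do not depend on $n$ or $q$.

**Definition 1.1.** A *power system of order $n$* is a family $a_1,\dots,a_n\in\mathcal B_n$ such that, with $Q=a_1$,
$$\|Q\|_\infty\le e^{-2},\qquad \|a_j-Q^j\|_\infty\le e^{-n}.$$
We put $a_0=1$ and $a_j=0$ for $j>n$, so that the second inequality holds for all $j\ge0$.

A product $a_ia_j$ has type $2n$, so (1) keeps it close to $a_{i+j}$ only for $|y|<1/2$. Further out, the $a_j$ may be exponentially large: take $a_1=e^{-n/2}\cos nz$ and $a_j=0$ for $j\geq 2$. The sharp constant requires a substitute for $Q$ which stays under control in the whole strip $|y|<1$.

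### 1.2. Study of a determinant.

We define
$$D_K(z)=\det\Big(\frac{a_{i+j+1}(z)}{i+j+1}\Big)_{0\le i,j<K}.$$
For exact powers, this would be $Q^{K^2}$ times the determinant of the Hilbert matrix. From (1) we only get $\ln|D_K|\le nK|y|+O(K\ln K)$. The next theorem removes the main term.

**Theorem 1.2.** *Let $0<Y<1$. For any sequence of power systems of orders $n\to\infty$, and any integers $K\to\infty$ with $K=o(n)$,*
$$\sup_{|\operatorname{Im}z|\le Y}\ln|D_K(z)|\le o(nK).$$

*Proof.* See section 3.1. □

On the real axis, the determinant measures $|Q|$.

**Lemma 1.3.** *Let $K=o(n)$. For $n$ large and $x$ real,*
$$|D_K(x)|^{1/K^2}\le C\max\big(|Q(x)|,\,e^{-n/(2K)}\big),\qquad |Q(x)|\le\max\big(C|D_K(x)|^{1/K^2},\,e^{-n/(4K)}\big).$$

*Proof.* Let $t$ be the first maximum. Then $|a_l(x)|\le2t^l$ for $l\le2K$, so $|D_K(x)|\le2^KK!\,t^{K^2}$.

If $|Q(x)|\ge e^{-n/(4K)}$, then $D_K(x)/Q(x)^{K^2}$ is the determinant of a matrix whose entries are within $e^{-n/2}$ of those of the Hilbert matrix. The classical formula for the inverse of the Hilbert matrix bounds the norm of this inverse by $C^K$. All singular values of the perturbed matrix are therefore at least $C^{-K}/2$, which gives the second inequality. □

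### 1.3. Propagation of smallness.

**Theorem 1.4.** *Let $\tau>0$ and $0<c_0<2/\pi$, and let $n$ be large enough in terms of $\tau$ and $c_0$. If a power system of order $n$ satisfies $|Q|\le\exp(-n/\ln^2n)$ on $[x_0-\tau,x_0+\tau]$, then*
$$|Q(x)|\le\exp(-\ln^2n)\quad\text{for all real } x \text{ with } |x-x_0|\le c_0\ln n.$$

*Proof.* See section 3.2. □

## 2. The best change of variables

### 2.1. The optimal periodisation.

We call *periodisation* any absolutely continuous $P:[0,1]\to[0,1]$ with $P(0)=0$, $P(1)=1$ and $P'\in L^2$. It need not be monotone. We put $g_f=f(P)P'$. Let $\Pi_q$ be the orthogonal projection onto the $1$-periodic trigonometric polynomials of degree at most $q$. For a class $\mathcal F$ of integrands, let
$$\rho_q(\mathcal F)=\inf_P\ \sup_{f\in\mathcal F}\ \|g_f-\Pi_qg_f\|_{L^2(0,1)},$$
the norm being infinite if $g_f\notin L^2$.

We say that $\mathcal F$ is *admissible* if

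(i) it contains $x^j/j!$ for every $j\ge0$;

(ii) there are $B>0$, $\alpha_0<1$ and a complex neighbourhood $\Omega$ of $[0,1]$ such that each $f\in\mathcal F$ is real and has the form
$$f(x)=h(x)\,x^{-\alpha}(1-x)^{-\alpha'}(\ln x)^{\nu}(\ln(1-x))^{\nu'},$$
with $\alpha,\alpha'\in[0,\alpha_0]$, $\nu,\nu'\in\{0,1\}$, and $h$ holomorphic and bounded by $B$ on $\Omega$.

The monomials alone form an admissible class. So does the class $\mathcal E$ of functions with $|f^{(k)}|\le1$ on $[0,1]$ for all $k\ge0$.

**Theorem 2.1.** *For every admissible class $\mathcal F$, as $q\to\infty$,*
$$\rho_q(\mathcal F)=\exp\Big(-\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{q}{\ln q}\Big).$$
*This rate is attained by explicit increasing periodisations.*

*Proof.* See sections 3.3 and 3.4. □

Thus, at the leading order of the exponent, a periodisation treats the entire functions of $\mathcal E$ no better than functions with endpoint singularities.

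**Remark 2.2.** The lower bound needs infinitely many monomials. Fix $d$ and take $P'$ proportional to $\sin^{2L}(\pi t)$, as in [10]. For $j\le d$, the entire function $P^jP'$ vanishes to order at least $2L$ at both ends. It is bounded by $C_d^L$ within distance $1$ of $[0,1]$. Integration by parts and Cauchy's inequality bound its truncation error by $(2L)!\,C_d^L(2\pi q)^{-2L}$. This is geometrically small when $L$ is a small multiple of $q$.

The bound is also specific to approximation. Any Gauss rule is the midpoint rule after a suitable increasing $P$, so there is no such obstruction for quadrature on $\mathcal E$.

### 2.2. Application to iterated control variates.

#### 2.2.1. *The variance.*

Let $q\ge1$ and $p=2q+1$, and let $e_1,\dots,e_p$ be the real Fourier basis. Starting from $g^{(0)}=0$, the algorithm of [7] applied to $g=g_f$ computes
$$g^{(m)}=g^{(m-1)}+\sum_{k=1}^p\Big(\frac1N\sum_{i=1}^N(g-g^{(m-1)})(X_{m,i})\,e_k(X_{m,i})\Big)e_k,$$
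with independent uniform points $X_{m,i}$. After $M$ steps and $NM$ sample values, it returns the unbiased estimate $\widetilde I=\int_0^1g^{(M)}$ of $I=\int_0^1g$. The following computation is routine; see Krieg [6] for a similar recursion.

**Lemma 2.3.** *Let $g\in L^2$, $r=\|g-\Pi_qg\|_2$ and $\xi=2q/N$. Then*
$$\operatorname{Var}\widetilde I=\frac{r^2}{N}\sum_{m=0}^{M-1}\xi^m+\frac{\|\Pi_qg\|_2^2}{p}\big(\xi^M-(-N)^{-M}\big)+I^2(-N)^{-M}\ \ge\ \frac{r^2}{N}.$$

*Proof.* Put $u_m=E\|\Pi_qg-g^{(m)}\|_2^2$ and $w_m=E(I-\int g^{(m)})^2$. As $\sum e_k^2=p$, conditioning on the past gives
$$Nu_m=p(u_{m-1}+r^2)-u_{m-1},\qquad Nw_m=u_{m-1}+r^2-w_{m-1}.$$
Hence $w_m-u_m/p$ is multiplied by $-1/N$ at each step, and the formula follows. Its last two terms make up the variance for the function $\Pi_qg$, so their sum is nonnegative. □

#### 2.2.2. *The number of sample values.*

**Theorem 2.4.** *Let $\mathcal F$ be admissible. Let $\mathcal N(s)$ be the least value of $NM$, over all $P,q,N,M$, for which the root mean square error is at most $e^{-s}$ for every $f\in\mathcal F$. Then, as $s\to\infty$,*
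$$\mathcal N(s)\sim\frac{8e}{\pi^2}\,s^2\ln s.$$

*Proof.* See section 3.5. □

**Remark 2.5.** On $\mathcal E$, the Tchebychef version of the algorithm needs only $O(s^2/\ln s)$ sample values. Indeed, with $p$ terms and norms taken for the arcsine law, we have $r\le1/p!$ and $\sum e_k^2\le2p$. With $N=6p$ we get $u_m\le(u_{m-1}+r^2)/3$. Since the arcsine density is bounded below, $p=O(s/\ln s)$ and $M=O(s)$ suffice for the integral. Even the best periodisation therefore costs an unbounded factor, of order at least $\ln^2s$.

### 2.3. Application to Sinc approximation.

Let $\phi:\mathbb R\to[0,1]$ be continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $h>0$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. To $f$ we associate $F(x)=x(1-x)f(x)$, which vanishes at both ends.

**Theorem 2.6.** *For every admissible class $\mathcal F$,*
$$\inf_{\phi,h}\ \sup_{f\in\mathcal F}\ \sup_{u\in\mathbb R}\Big|F(\phi(u))-\sum_{|k|\le q}F(\phi(kh))\operatorname{sinc}\Big(\frac uh-k\Big)\Big|=\exp\Big(-\Big(\frac{\pi^2}2+o(1)\Big)\frac q{\ln q}\Big).$$

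*Proof.* See section 3.6. □

On these classes, the exponent of [11, Theorem 3.1] is thus optimal among all continuous transformations, even those which depend on $q$.

## Conclusion

In the worst case over regular integrands, the loss caused by periodisation cannot be removed by a better change of variables. Double exponential maps already give the best leading exponent, and the Tchebychef basis is asymptotically cheaper on $\mathcal E$. Our proof extracts subsequences, so it gives no explicit bound for the $o(1)$ term in the lower bounds.

## 3. Appendix

### 3.1. Proof of theorem 1.2.

We first show that the sequence $a_j(z)$ nearly satisfies a short linear recurrence. As in the classical work of Prony and Kronecker, it then behaves like the moments of a distribution with finite support. We show that the masses of the clusters of this support are conserved as $z$ leaves the real axis. This bounds all but a few rows of $D_K$.

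Fix $Y<Y_1<Y_2<1$, an integer $\kappa\ge1$ and $\beta>0$ with
$$\kappa\beta<\frac{\kappa}{\kappa+1}-Y_2.$$
We take $n$ large and $|\operatorname{Im}z|\le Y_2$. Vectors carry the Euclidean norm. The norm $\|F\|$ of a polynomial $F(X)$ is the sum of the moduli of its coefficients.

#### 3.1.1. *Short recurrences.*

Put $b_j=a_{j+1}'/(j+1)$ and
$$v(z)=(a_0,\dots,a_n;\,b_0,\dots,b_n).$$
Let $T$ shift each half of such a vector one place to the left, filling in with zero, so that $\|T\|\le1$. Applying (1) to $a_j-Q^j\in\mathcal B_{jn}$ gives $\|b_j-Q'Q^j\|_\infty\le ne^{-n}$. Hence, on $\mathbb R$,
$$\|v\|\le n^C,\qquad\|(T-Q)v\|\le n^Ce^{-n}.$$

Define $V_0=1$,
$$V_k=\|v\wedge Tv\wedge\dots\wedge T^{k-1}v\|,\qquad d_k=\min\{\|W(T)v\|:\ W\text{ monic of degree }k\}.$$
Then $V_{k+1}=d_0\cdots d_k$, the $d_k$ are nonincreasing, and $1\le d_0\le e^n$.

In the exterior product we may replace each $T^iv$, $i\ge1$, by $T^{i-1}(T-Q)v$. This shows that $V_{\kappa+1}\le n^Ce^{-\kappa n}$ on $\mathbb R$. The product has type at most $(\kappa+1)n$, so (1) gives
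$$d_\kappa\le V_{\kappa+1}^{1/(\kappa+1)}\le e^{-\kappa\beta n}$$
in the strip. At a given $z$, let $k\ge1$ be the first index with $d_k\le e^{-k\beta n}$. Then
$$k\le\kappa,\qquad d_{k-1}\ge e^{-n},\qquad V_k\ge e^{-\kappa n},\qquad d_k\le e^{-\beta n}\min(1,d_{k-1}). \tag{2}$$

For any $k\le\kappa$ with $d_{k-1}>0$, the minimisers $W_0,\dots,W_k$ are unique and the vectors $W_i(T)v$ are orthogonal. The roots of the $W_i$ lie in the closed unit disc. Indeed, if $W_i=(X-s)G$ and $w=G(T)v$, minimality gives $s=\langle Tw,w\rangle/\|w\|^2$. Thus $\|W_i\|\le2^i$, and expanding in the $W_i$ gives
$$\|F\|\le C\,\|F(T)v\|/d_{k-1}\qquad(\deg F<k). \tag{3}$$

Now assume (2). Let $\operatorname{pr}$ keep the first $k$ coordinates of each half of a vector. Solving $k$ first order recurrences with ratios in the unit disc, we get for every vector $u$
$$\|u\|\le n^C(\|\operatorname{pr}u\|+\|W_k(T)u\|).$$
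If $u=F(T)v$ with $\deg F<k$, then $\|W_k(T)u\|\le\|F\|d_k\le Ce^{-\beta n}\|u\|$. Hence $\|u\|\le n^C\|\operatorname{pr}u\|$ on the span of $v,\dots,T^{k-1}v$.

For a set $J$ of $k$ among these $2k$ coordinates, let $\Delta_J(z)$ be the corresponding minor of $(v,\dots,T^{k-1}v)$. Comparing volumes, we find a set $J$ with
$$|\Delta_J|\ge n^{-C}V_k. \tag{4}$$
As $z$ varies, the pair $(k,J)$ ranges over a finite set which does not depend on $n$.

#### 3.1.2. *Holomorphic recurrences.*

Write $[G]=\max(n^{-1}\ln|G|,\,-\kappa-3)$. For each pair $(k,J)$ put
$$\theta_J=[\Delta_J]+\min\big\{\kappa+1,\ -[V_{k+1}],\ [V_k]-[V_{k-1}]-[V_{k+1}]\big\}.$$
If (2) and (4) hold, the truncation is inactive for $\Delta_J$, $V_k$ and $V_{k-1}$. We then have $\theta_J\ge\beta-o(1)$ if it is inactive for $V_{k+1}$, and $\theta_J\ge1-o(1)$ otherwise. Hence, throughout the strip,
$$\max_J\theta_J\ge3\beta/4. \tag{5}$$

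The functions $[\Delta_J]$ and $[V_k]$ are subharmonic, locally Lipschitz, and uniformly bounded for $|y|<1$. Caccioppoli's inequality
$$\int\psi^2|\nabla u|^2\le4\int u^2|\nabla\psi|^2$$
holds for subharmonic $u\ge0$ and test functions $\psi$. It shows that the $\theta_J$ have bounded Dirichlet integrals on $\mathcal R=\{|x|<2,\ |y|<Y_2\}$.

Let $O_J=\{z\in\mathcal R:\theta_J>\beta/4\}$. On this open set, $V_k\ge|\Delta_J|>e^{-(\kappa+1)n}$ and $V_{k-1}\ge e^{-n}V_k$. These three quantities are therefore not truncated, and
$$V_{k+1}/|\Delta_J|\le e^{-\beta n/4}\min(1,d_{k-1}).$$
Let $W_J$ be the monic polynomial of degree $k$ such that $W_J(T)v$ vanishes on $J$. Its coefficients are holomorphic on $O_J$. The other coordinates of $\Delta_JW_J(T)v$ are, up to sign, distinct minors of $(v,\dots,T^kv)$. So
$$\|W_J(T)v\|\le e^{-\beta n/4}\min(1,d_{k-1}). \tag{6}$$
Applying (3) to $W_J-W_k$ gives $\|W_J\|\le C$. The roots $s_1,\dots,s_k$ of $W_J$ thus lie in a fixed disc $|s|\le C_0$, with $C_0\ge1$.

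#### 3.1.3. *Motion of the roots.*

Add the constant $s_0=C_0+1$ to the list of roots. Outside a discrete exceptional subset of $O_J$, the $s_i$ are locally holomorphic, and two of them are locally either identical or never equal. For the pairs which are not identical, the function
$$\chi_{ij}=\ln\frac{9C_0}{|s_i-s_j|}\ge1$$
is harmonic. Summing over these pairs, we obtain single-valued functions
$$\Lambda=-\sum\ln\chi_{ij},\qquad\Gamma_J=\sum|\nabla\ln\chi_{ij}|^2.$$
The Laplacian of $\Lambda$ is $\Gamma_J$, and $|\nabla\Lambda|^2\le C\Gamma_J$. Integration by parts and the Cauchy-Schwarz inequality give
$$\int\varphi^2\Gamma_J\le C\int|\nabla\varphi|^2$$
for every Lipschitz $\varphi$ with compact support in $O_J$. Here the finitely many exceptional points in the support are removed by logarithmic cut-offs, whose Dirichlet integrals tend to zero, and Fatou's lemma is applied.

Take $\varphi=\psi\,(\theta_J-\beta/2)_+$, where $\psi\in C_c^\infty(\mathcal R)$ equals $1$ on $\mathcal R_1=\{|x|\le1,\ |y|\le Y_1\}$. We obtain
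$$\int_{-1}^1\mathcal D(x)\,dx\le C,\qquad\text{where}\quad \mathcal D(x)=\sum_J\int_{-Y_1}^{Y_1}\big(|\nabla\theta_J|^2+(\theta_J-\tfrac\beta2)_+^2\,\Gamma_J\big)\,dy. \tag{7}$$

#### 3.1.4. *Choice of a segment.*

Suppose the theorem is false. Along a subsequence, we then have $\ln|D_K|\ge\delta nK$ at a point with $|y|\le Y$, for a fixed $\delta>0$. After a real translation, this point is on the imaginary axis.

The function $\ln|D_K|$ is subharmonic and at most $2nK$ on $\mathcal R_1$. It is therefore at least $\delta nK/2$ on a fixed proportion of the disc of radius $Y_1-Y$ around this point. By (7) and Markov's inequality, there is $z^*=x^*+iy^*\in\mathcal R_1$ with
$$\ln|D_K(z^*)|\ge\delta nK/2,\qquad\mathcal D(x^*)\le C. \tag{8}$$
Discarding a null set of abscissas, we may assume that the segment $[x^*,z^*]$ contains no exceptional point, and that the $\theta_J$ are differentiable almost everywhere on it.

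By (8), the $\theta_J$ are uniformly Hölder continuous of order $1/2$ on this segment. Cut it into a fixed number of pieces on which they vary by at most $\beta/8$. By (5), each piece has a set $J$ with $\theta_J\ge5\beta/8$ throughout. Write $W=W_J$ on this piece, and follow its roots along it.

By (8) again, each $\ln\chi_{ij}$ has total variation at most $C$ on the piece. This has two consequences.

(a) Since $|s_i'|\le C|\nabla\ln\chi_{0i}|$, each root has total variation at most $C$.

(b) We have $\max\chi_{ij}\le C\min\chi_{ij}$. Pass to a subsequence on which the degree of $W$ is constant and each $\min\chi_{ij}/n$ has a limit in $[0,\infty]$. Each pair of roots then satisfies either $|s_i-s_j|\le e^{-cn}$ on the whole piece, or $|s_i-s_j|\ge e^{-o(n)}$ on the whole piece.

The first alternative in (b) is an equivalence relation on $s_1,\dots,s_k$. We call its classes *clusters*, and put $W_A=\prod_{i\in A}(X-s_i)$ for a cluster $A$.

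#### 3.1.5. *Conservation of mass.*

Define linear forms on polynomials by $\lambda_z(X^j)=a_j(z)$ and $\mu_z(X^j)=b_j(z)$. They satisfy
$$\frac{d}{dz}\lambda_z(F)=\mu_z(F'),\qquad|\lambda_z(F)|\le e^n\|F\|. \tag{9}$$
All polynomials below have degree $O(K)$. Evaluating one at a bounded point, or dividing it by a monic polynomial of bounded degree with bounded roots, costs at most a factor $C^K=e^{o(n)}$ in norm. The numbers $\lambda_z(X^jW)$ and $\mu_z(X^jW)$ are coordinates of $W(T)v$, or zero. So (6) gives, on each piece,
$$|\lambda_z(F)|+|\mu_z(F)|\le e^{-\beta n/4+o(n)}\|F\|\quad\text{whenever }W\text{ divides }F. \tag{10}$$

For coprime monic polynomials $G_1,G_2$, let $E(G_1,G_2)$ be the polynomial of degree less than $2\deg(G_1G_2)$ which is congruent to $1$ modulo $G_1^2$ and to $0$ modulo $G_2^2$. By Cramer's rule, its coefficients are polynomials in the roots, divided by the resultant of $G_1^2$ and $G_2^2$. Suppose that the degrees and roots are bounded, and that the two sets of roots are at distance at least $e^{-o(n)}$. Then $E(G_1,G_2)$ and its derivatives with respect to the roots have norm at most $e^{o(n)}$.

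Call a sequence of points $z=z_n$ *tame* if there are monic polynomials $U=U_n$, of bounded degree and with bounded roots, such that
$$|\lambda_z(F)|\le e^{o(n)}\|F\|\quad\text{whenever }\deg F\le2K\text{ and }U\text{ divides }F'.$$
The real point $x^*$ is tame, with $U=1$. We claim that if the first endpoint $z'$ of a piece is tame, then so is its second endpoint $z''$, along a subsequence.

For a cluster $A$, put $E_A=E(W_A,W/W_A)$ and define its mass by $m_A(z)=\lambda_z(E_A)$.

*The masses at $z'$.* After extraction, any two roots of $UW$ at $z'$ are either exponentially close or at distance at least $e^{-o(n)}$. Write $UW=G_1G_2$, where $G_1$ collects the roots exponentially close to $A$. Let $F=E(G_1,G_2)$. Then $U$ divides $F'$ and $W$ divides $F-E_A$. Tameness and (10) give $|m_A(z')|\le e^{o(n)}$.

*The masses along the piece.* The polynomials $E_A-1$ and $E_A$ are divisible by $W_A^2$ and $(W/W_A)^2$ respectively. Hence $W$ divides both $\partial_XE_A$ and $\partial_zE_A$. By (9) and (10),
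$$|m_A'(z)|=|\mu_z(\partial_XE_A)+\lambda_z(\partial_zE_A)|\le e^{-\beta n/4+o(n)}\Big(1+\sum_i|s_i'(z)|\Big).$$
By (a), we get $|m_A(z'')|\le e^{o(n)}$.

*Tameness of $z''$.* At $z''$, choose a root $\sigma_A$ in each cluster. Let $R_A$ be the remainder of $(X-\sigma_A)^{l+1}$ modulo $W_A$. Its coefficients in powers of $X-\sigma_A$ are homogeneous polynomials of degree at least $l+2-k$ in the differences $s_i-\sigma_A$, $i\in A$. By (b), we can fix $l$ so that $\|R_A\|\le e^{-2n}$.

Let $U=\prod_A(X-\sigma_A)^l$. Suppose that $\deg F\le 2K$, that $\|F\|\le1$ and that $U$ divides $F'$. Then
$$F=F(\sigma_A)+(X-\sigma_A)^{l+1}G_A,\qquad\|G_A\|\le e^{o(n)}.$$
Modulo $W$ we have $\sum_AE_A\equiv1$ and $W_AE_A\equiv0$, so
$$F\equiv\sum_AF(\sigma_A)E_A+\sum_AR_AG_AE_A.$$
By (9) and (10),
$$|\lambda_{z''}(F)|\le\sum_A|F(\sigma_A)|\,|m_A(z'')|+o(1)\le e^{o(n)}.$$
This proves the claim.

#### 3.1.6. *End of the proof.*

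After finitely many extractions, $z^*$ is tame, with a polynomial $U$ of bounded degree $l$. The entries of $D_K(z^*)$ are $\lambda_{z^*}\big(\int_0^Xt^it^j\,dt\big)$. For $i\ge l$, replace $t^i$ by $t^{i-l}U(t)$. This row operation does not change the determinant. The new rows have entries at most $e^{o(n)}$, and the first $l$ rows have entries at most $e^n$. Therefore
$$|D_K(z^*)|\le K!\,e^{nl+o(n)K}=e^{o(nK)},$$
since $K\to\infty$ and $K=o(n)$. This contradicts (8). □

### 3.2. Proof of theorem 1.4.

We use the two-constant theorem (Ransford [9]). If a subharmonic function is at most $M_1$ in a domain, and at most $M_0\le M_1$ on a boundary set of harmonic measure $\omega$, then it is at most $M_0\omega+M_1(1-\omega)$. The decay rate in a strip which appears below is also the one behind Sugihara's nonexistence theorem [13].

Fix $0<Y<1$ and $L>\tau$. Suppose that $|Q|\le e^{-m}$ on $[x_1-\tau,x_1+\tau]$, where $\ln^2n\le m\le n/\ln^2n$. Put
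$$K=\lfloor n/(2m)\rfloor,\qquad u=K^{-2}\ln|D_K|.$$
By theorem 1.2, $u\le o(m)$ for $|y|\le Y$. This is uniform in $m$ and in the power system, because that theorem holds for all sequences. By lemma 1.3, $u\le-m+C$ on the interval.

Let $\omega$ be the harmonic measure of the interval in the strip $|y|<Y$ slit along it. By Hopf's lemma,
$$\omega(x_1+iy)\ge c_1\cos\frac{\pi y}{2Y},$$
where $c_1\in(0,1]$ depends only on $\tau$ and $Y$. The maximum principle in the two half-strips gives $\omega(x)\ge c_1e^{-\pi|x-x_1|/(2Y)}$ for real $x$.

Put $\vartheta=\frac12c_1e^{-\pi L/(2Y)}$. For $|x-x_1|\le L$ we obtain $u(x)\le-2\vartheta m+o(m)$. Lemma 1.3 then gives $|Q(x)|\le e^{-\vartheta m}$.

We can thus extend the interval of smallness by $L-\tau$ on each side, at the cost of multiplying $m$ by $\vartheta$. Starting from $m=n/\ln^2n$, we can do so $(1+o(1))\ln n/\ln(1/\vartheta)$ times while keeping $m\ge\ln^2n$. The distance covered is
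$$(1+o(1))\,\frac{L-\tau}{\pi L/(2Y)+\ln(2/c_1)}\,\ln n.$$
It exceeds $c_0\ln n$ if we take $Y$ close to $1$, then $L$ large, then $n$ large. □

### 3.3. The lower bound in theorem 2.1.

Suppose that $\gamma'>\gamma>\pi^2/2$, and that for infinitely many $q$ some periodisation has error at most $\varepsilon=\exp(-\gamma'q/\ln q)$ on every $x^j/j!$. Put
$$n=\lfloor\gamma q/\ln q\rfloor,\qquad\ell=\frac{2\pi q}n\sim\frac{2\pi}\gamma\ln n.$$
For every fixed $C$, we have $n^C\varepsilon\le e^{-n}$ when $q$ is large.

*A power system.* Integrating the Fourier approximation of $(P^j)'$ gives trigonometric polynomials $S_j$ of degree at most $q$ such that
$$|P(t)^j-t-S_j(t)|\le j!\,\varepsilon\qquad(0\le t\le1,\ j\ge1).$$
In the binomial expansion of $P^j(1-P)^j$ the terms $t$ cancel, and the total error is at most $2^j(2j)!\,\varepsilon\le(8j^2)^j\varepsilon$. Let
$$\Phi=\frac{P(1-P)}{8n^2}.$$
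For $1\le j\le n$, the function $\Phi^j$ is within $\varepsilon$ of a trigonometric polynomial $A_j$ of degree at most $q$. The functions $a_j(x)=A_j(x/\ell)$ are $\ell$-periodic, belong to $\mathcal B_n$, and satisfy $\|a_j-a_1^j\|_\infty\le(j+1)\varepsilon$. They form a power system. Since $P$ takes the value $1/2$,
$$\|Q\|_\infty\ge\frac1{32n^2}-\varepsilon. \tag{11}$$

*Smallness at the ends.* Consider the entire functions
$$\widetilde P(z)=z/\ell+S_1(z/\ell),\qquad R=\widetilde P(1-\widetilde P)-8n^2Q.$$
We have $|R|\le e^{-n}$ on $[0,\ell]$. Since $\widetilde P(z+\ell)=\widetilde P(z)+1$, we also have
$$R(z+\ell)-R(z)=-2\widetilde P(z). \tag{12}$$

In a disc slit along a radius, the harmonic measure of the slit is at least an absolute constant $\omega_0>0$ on the concentric disc of half the radius. Let $\tau=\omega_0/8$. Both $S_1$ and $8n^2Q$ are bounded by $2$ on $\mathbb R$. By (1), $|R|\le Ce^{4\tau n}$ on the discs of radius $2\tau$ centred at $0$ and at $\ell$. Each of these discs has a radius lying in $[0,\ell]$.

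The two-constant theorem gives $|R|\le Ce^{-\omega_0n/2}$ on the two discs of radius $\tau$. By (12), the same bound holds for $\widetilde P$ on $[-\tau,\tau]$, and hence for $Q$.

As $\pi/\gamma<2/\pi$, theorem 1.4 now gives $|Q|\le\exp(-\ln^2n)$ on the whole period $[-\ell/2,\ell/2]$. This contradicts (11). □

### 3.4. The upper bound in theorem 2.1.

We use a double exponential map with an added linear term, of the kind considered in [11]. Let $\sigma(w)=1/(1+e^{-w})$. Choose $0<\eta<1$ and $R\ge1$ such that $\sigma$ maps the simply connected domain
$$\mathcal G=\{|\operatorname{Im}w|<\eta\}\cup\{|\operatorname{Re}w|>R\}$$
into $\Omega$. On $\mathcal G$, the function $\sigma$ is bounded, and $|\sigma(1-\sigma)|\le Ce^{-|\operatorname{Re}w|}$. The logarithms of $\sigma$ and $1-\sigma$ are holomorphic there and are $O(1+|w|)$.

Put $\delta=\eta/\pi$, $\delta'=\eta/(2\cosh(R/\delta))$ and
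$$w(u)=\delta u+\delta'\sinh u,\qquad\phi=\sigma\circ w.$$
Let $u=x+iy$ with $|y|<\pi/2$. If $|x|\le R/\delta$, then $|\operatorname{Im}w|<\eta$. In all cases $|\operatorname{Re}w|=\delta|x|+\delta'|\sinh x|\cos y$. So $w(u)\in\mathcal G$. For each $d<\pi/2$, the function $G=f(\phi)\phi'$ therefore satisfies
$$|G(x+iy)|\le C\exp(-ce^{|x|})\qquad(|y|\le d), \tag{13}$$
uniformly in $f\in\mathcal F$. The same bound holds for $f(\phi)\phi(1-\phi)$.

Let $L=\ln q$ and $t_0=1/(2L)$. Define $u(t)=L(2t-1)$ on $[t_0,1-t_0]$, $u(t)=1-L+\ln(t/t_0)$ on $(0,t_0]$, and $u(1-t)=-u(t)$. On the two end intervals, $|u|\ge L-1$ and $u'\le2Le^{|u|}$.

By (13), $P=\phi\circ u$ is an increasing periodisation and $\|g_f\|_2^2\le CL$. Moreover, $g_f$ is within $CLe^{-cq}$ in $L^2$ of the periodic function
$$g^*(t)=2L\sum_{j\in\mathbb Z}G\big(L(2t-1+2j)\big),$$
since their difference only involves values of $G$ at $|u|\ge L-1$.

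The $k$th Fourier coefficient of $g^*$ is $\pm\int_{\mathbb R}G(u)e^{-i\pi ku/L}du$. Moving the line of integration bounds it by $Ce^{-\pi d|k|/L}$. Hence
$$\|g_f-\Pi_qg_f\|_2\le CL\big(e^{-\pi dq/\ln q}+e^{-cq}\big).$$
The map $P$ does not depend on $d$, and we let $d$ tend to $\pi/2$. □

### 3.5. Proof of theorem 2.4.

For the upper bound, take the periodisation of section 3.4, with $q\sim(2/\pi^2)s\ln s$ chosen so that $r\le e^{-s}$ on $\mathcal F$. Take $N=\lceil2eq\rceil$ and $M=\lceil2s\rceil$. Then $\xi\le1/e$ and $\|g_f\|_2^2\le C\ln q$. By lemma 2.3 the variance is $o(e^{-2s})$, while $NM\sim(8e/\pi^2)s^2\ln s$.

For the lower bound, we may assume that $NM\le s^3$. Lemma 2.3 gives $r^2\le s^3e^{-2s}$ for every monomial $x^j/j!$. As $\rho_q$ is nonincreasing in $q$, theorem 2.1 yields
$$q\ge(2/\pi^2-o(1))\,s\ln s.$$

The estimate is linear in $f$, so its error on $f=x-\frac12$ is at most $\frac32e^{-s}$. For this function $I=0$ and $r=o(1)$. Also $g_f$ is the derivative of $(P^2-P)/2$, which goes from $0$ to $-1/8$ and back, so $\|g_f\|_2\ge1/4$. Since $N^{-M}\le\xi^M/2$, lemma 2.3 gives
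$$\xi^M/p\le Ce^{-2s}.$$
If $\xi\ge1$, the left side is at least $1/(2N)$, which is impossible for large $s$. So $\xi<1$, $p\le N\le s^3$ and $M\ln(1/\xi)\ge2s-o(s)$. Finally, as $\xi\ln(1/\xi)\le1/e$,
$$NM\ge\frac{2q\,(2s-o(s))}{\xi\ln(1/\xi)}\ge\Big(\frac{8e}{\pi^2}-o(1)\Big)s^2\ln s.\qquad\square$$

### 3.6. Proof of theorem 2.6.

For the upper bound, take $\phi$ from section 3.4 and $h=(\ln q)/q$. The function $F(\phi)$ is holomorphic for $|y|<\pi/2$ and satisfies (13). Such a function differs from its full cardinal series by $O(e^{-\pi d/h})$, uniformly on $\mathbb R$ (Stenger [12, Chapter 3]). The terms with $|k|>q$ contribute $O(qe^{-cq})$. We let $d$ tend to $\pi/2$.

For the lower bound, we may take $h=1$ by rescaling $\phi$. Suppose the error is at most $\varepsilon$ for infinitely many $q$, with $\varepsilon$, $\gamma$ and $n$ as in section 3.3. Put $\Phi=\phi(1-\phi)/(8n^2)$. The same binomial expansion shows that $\Phi^j$ is within $\varepsilon$ of its Sinc sum for $1\le j\le n$. In the variable $x=\pi u/n$, these sums form a power system of order $n$ which satisfies (11).

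All of $a_1,\dots,a_n$ vanish at the points $\pi k/n$ with $|k|>q$. Take $K=\lfloor\ln n\rfloor$. Then $D_K$ has a zero of order at least $K$ at each of these points.

Let $x$ be real with $|x|\ge\pi q/n+1$. At least $n/(2\pi)-1$ of these points lie within $1/4$ of $x$. Jensen's formula in the disc of radius $1/2$ around $x$, together with theorem 1.2, gives
$$\ln|D_K(x)|\le o(nK)-K\Big(\frac n{2\pi}-1\Big)\ln2\le-\frac{nK}{10}.$$
By lemma 1.3, $|Q(x)|\le\exp(-n/\ln^2n)$ for all these $x$. Since $\pi q/n\sim(\pi/\gamma)\ln n$ and $\pi/\gamma<2/\pi$, theorem 1.4 applied from both sides gives $\|Q\|_\infty\le\exp(-\ln^2n)$. This contradicts (11). □
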